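# Boltzmann Q-Learning in Zero-Sum Games with and without Residual Weighting Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines whether two independent Q-learners with Boltzmann exploration must converge in a zero-sum matrix game. Existing guarantees require a high temperature, importance weights, or a second time scale. For the unmodified algorithm, the answer is shown to depend on the number of actions. With at most 8 actions per player, the iterates converge almost surely to the logit equilibrium in every game and at every temperature. With at most 34 actions, the equilibrium is always locally stable. However, there is a $36\times3$ game in which the iterates converge with probability zero. Nonconvergence is also proved for a common-payoff game. The analysis separates the all-ones direction of the Q-vector from the policy and measures their coupling by the varentropy of the equilibrium, for which the stability threshold is exactly 4. A rank-one residual weighting correction removes the coupling and restores almost sure convergence in all zero-sum games.

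## 1 Introduction

Independent Q-learning [1, 2] is one of the simplest methods in multi-agent reinforcement learning (RL). In a repeated matrix game, each player keeps one value per action, draws an action from the Boltzmann distribution of these values, and moves the value of that action toward the payoff received. The rest points are the logit equilibria [3]. A two-player zero-sum game has exactly one, and it is natural to expect the iterates to reach it. Leslie and Collins [4] established convergence after dividing each update by the probability of the chosen action. Cominetti, Melo, and Sorin [5] treated the update without this division, under a contraction condition that holds at high temperatures. To the best of our knowledge, convergence of the unmodified algorithm in zero-sum games at general temperatures has remained open.

This paper answers the question using an idea that Lee [6] introduced for momentum in single-agent Q-learning. There, the diagonal matrix of sampling probabilities prevents the all-ones vector from being a common eigenvector of the mean dynamics. A rank-one correction, sampled with a second independent index, repairs this defect. The same defect occurs in games. Adding a constant to a Q-vector leaves the policy unchanged, but the constant is then forgotten at different speeds in different coordinates, and this moves the policy.

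We first construct a correction adapted to Boltzmann policies and prove that the corrected algorithm converges in every zero-sum game. We then apply its Lyapunov function to the standard algorithm. The payoff matrix cancels from the derivative, leaving a coupling between the all-ones component of each player and the entropy of the opponent. This coupling is harmless globally for at most 8 actions and locally for at most 34 actions. With 36 actions it can destroy convergence, so the general answer is negative.

Two finer questions are not decided here: global convergence for 9 to 35 actions, and local stability for exactly 35 actions. All results concern a common temperature and a step-size indexed by the round number.

## 2 Related work

Much of the theory of Q-learning in games studies the selection–mutation equation of [7], which converges in weighted zero-sum polymatrix games [8]. As pointed out in [9], this equation describes an algorithm whose actions are all updated at the same rate. The normalization of [4] enforces equal rates and is also used for zero-sum Markov games [10]. The method of [11] keeps the standard value update but adds a slower policy recursion. These results do not cover the standard algorithm.

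The closest earlier work is [5], whose payoff-based procedure is Algorithm 1 below. A variant with action-dependent visit counts is analyzed in [12]. Unequal update rates are known to sustain cooperation or oscillations in the prisoner's dilemma [13, 14] and to destabilize differential temporal-difference learning [15]. These examples involve neither zero-sum nor common-payoff games.

Several tools are taken from the literature. The form of the correction and its two-index implementation come from [6], although a different weight vector is needed here. The corrected policy dynamics are Hessian game dynamics for the logarithmic barrier, for which the Bregman divergence is a known Lyapunov function [16]. The entropy inequalities in Appendix A are due to Reeb and Wolf [17].

## 3 Preliminaries

### 3.1 Notation

The all-ones vector is $\mathbf 1$, and $e_a$ is a standard basis vector. Logarithms, products, and quotients of vectors are taken entrywise. For a probability vector $p$, define

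$$
D(p):=\operatorname{diag}(p),\qquad \Sigma(p):=D(p)-pp^\top,\qquad h(p):=-p^\top\log p,
$$

$$
g(p):=D(p)\bigl(\log p+h(p)\mathbf 1\bigr),\qquad \nu(p):=\sum_a p(a)\bigl(\log p(a)+h(p)\bigr)^2 .
$$

Thus $h$ is the entropy and $\nu$ is the *varentropy*. All these maps extend continuously to the closed simplex. For positive $p$, one has $g(p)=\Sigma(p)\log p$ and $\nu(p)=(\log p)^\top\Sigma(p)\log p$. We write $\mathrm{KL}$ for relative entropy and set $\psi(y):=e^y-1-y\ge0$. Conditional expectation given the history before round $k$ is $\mathbb E_k$. The letter $c$ denotes a positive constant that may change between occurrences.

### 3.2 Stochastic approximation

**Assumption 3.1.** The step-sizes $\alpha_k\in(0,1]$ are deterministic. For some $\theta\in(1/2,1]$, the sequence $(k+1)^\theta\alpha_k$ is bounded above and bounded away from zero.

The convergence results use only $\alpha_k\in(0,1]$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. We need two classical facts.

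**Lemma 3.1 ([18]).** Let $Z_k,b_k,d_k$ be nonnegative adapted sequences with $\mathbb E_kZ_{k+1}\le Z_k+b_k(1+Z_k)-d_k$. If $\sum b_k<\infty$ almost surely, then almost surely $Z_k$ has a finite limit and $\sum d_k<\infty$.

**Lemma 3.2 ([19, Theorem 1]).** Under Assumption 3.1, let $Q_{k+1}=Q_k+\alpha_k(f(Q_k)+\xi_k)$, where $f$ is smooth and $\mathbb E_k\xi_k=0$. Let $Q^\star$ be a zero of $f$ at which the Jacobian has an eigenvalue with positive real part. Suppose that, whenever $Q_k$ lies in a fixed neighborhood of $Q^\star$, the noise is uniformly bounded and $\mathbb E_k(v^\top\xi_k)^+\ge c$ for every unit vector $v$. Then $\mathbb P(Q_k\to Q^\star)=0$.

### 3.3 Matrix games

Player $i\in\{1,2\}$ has $m_i\ge2$ actions, and $-i$ denotes the opponent. When actions $(a_1,a_2)$ are played, the payoffs are $r_1=A_{a_1a_2}$ and $r_2=\sigma A_{a_1a_2}$. The game is *zero-sum* if $\sigma=-1$ and *common-payoff* if $\sigma=1$.

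Dividing $A$ and the Q-vectors by the temperature reduces any positive temperature to one. We therefore define the *level* and the policy of $Q_i\in\mathbb R^{m_i}$ by

$$
\ell_i:=\log\sum_a e^{Q_i(a)},\qquad \pi_i(a):=e^{Q_i(a)-\ell_i}.
$$

Then $Q_i=\log\pi_i+\ell_i\mathbf 1$. The expected payoff vectors are $u_1:=A\pi_2$ and $u_2:=\sigma A^\top\pi_1$.

> **Algorithm 1: Standard Boltzmann Q-learning**
>
> For $k=0,1,2,\ldots$, each player $i$ does the following.
> 1. Draw $a_i\sim\pi_i$ independently, receive $r_i$, and set $\Delta_i:=r_i-Q_i(a_i)$.
> 2. Update $Q_i\leftarrow Q_i+\alpha_k\Delta_ie_{a_i}$.

We write $Q^{(k)}$ for the pair of Q-vectors before round $k$. Each update is a convex combination of an old value and a payoff, so $Q^{(k)}$ stays in a compact set. The mean field is $f=(f_1,f_2)$, where

$$
f_i(Q):=D(\pi_i)(u_i-Q_i).
$$

Its zeros are the solutions of $Q_i=u_i$, and one exists by Brouwer's theorem. Fix a zero $Q^\star$, with policies $p_i$ and levels $\ell_i^\star$. The pair $(p_1,p_2)$ is a logit equilibrium. Define

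$$
K_i:=\mathrm{KL}(\pi_i\|p_i),\qquad \bar K_i:=\mathrm{KL}(p_i\|\pi_i),\qquad G_i:=h(\pi_i)-h(p_i).
$$

The next lemma records the usual monotonicity of zero-sum games.

**Lemma 3.3.** In a zero-sum game,

$$
\sum_i(\pi_i-p_i)^\top(u_i-Q_i)=-\sum_i(K_i+\bar K_i).\tag{3.1}
$$

In particular, $Q^\star$ is the only zero of $f$.

*Proof.* We have $u_1-Q_1^\star=A(\pi_2-p_2)$ and $u_2-Q_2^\star=-A^\top(\pi_1-p_1)$. Hence $\sum_i(\pi_i-p_i)^\top(u_i-Q_i^\star)=0$. Also,

$$
(\pi_i-p_i)^\top(Q_i-Q_i^\star)=(\pi_i-p_i)^\top\log(\pi_i/p_i)=K_i+\bar K_i .
$$

Subtraction gives (3.1). At any zero of $f$, (3.1) forces $\pi_i=p_i$ for both players, and then $Q_i=u_i=Q_i^\star$. ∎

## 4 Corrected Boltzmann Q-learning

The weighting $D(\pi)$ sends $\mathbf 1$ to $\pi$, which is not a constant vector in general. Following [6], we modify it by a rank-one term.

**Definition 4.1.** For a positive probability vector $\pi$ and a scalar $\delta>1$, define

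$$
H(\pi):=D(\pi)+(\delta\mathbf 1-\pi)w^\top,\qquad w(a):=\frac{\pi(a)^2}{\|\pi\|_2^2}.
$$

The correction in [6] corresponds to $w=\pi$. Any $w$ whose entries sum to one gives the first identity below, while the present choice also gives the other two.

**Lemma 4.1.** For every probability vector $p$,

$$
H(\pi)\mathbf 1=\delta\mathbf 1,\qquad \pi^\top H(\pi)=\delta w^\top,\qquad (\mathbf 1-p/\pi)^\top(I-\mathbf 1\pi^\top)H(\pi)=(\pi-p)^\top .
$$

*Proof.* The first two identities follow from $w^\top\mathbf 1=1$ and $\pi^\top D(\pi)=\|\pi\|_2^2w^\top$. The second implies $(I-\mathbf 1\pi^\top)H(\pi)=D(\pi)-\pi w^\top$. The third follows because $(\mathbf 1-p/\pi)^\top\pi=0$. ∎

The correction is sampled with a second action that is drawn but never played.

> **Algorithm 2: Corrected Boltzmann Q-learning**
>
> For $k=0,1,2,\ldots$, each player $i$ does the following.
> 1. Draw $a_i,j_i\sim\pi_i$ independently, play $a_i$, and set $\Delta_i:=r_i-Q_i(a_i)$.
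> 2. Set $\rho_i:=\pi_i(a_i)/\|\pi_i\|_2^2$.
> 3. Update $Q_i\leftarrow Q_i+\alpha_k\Delta_i\{e_{a_i}+\rho_i(\delta\mathbf 1-e_{j_i})\}$.

The weight satisfies $\rho_i\le m_i$ however small the action probabilities become. The conditional mean of the increment is $\alpha_kH(\pi_i)(u_i-Q_i)$.

**Theorem 4.1.** In every zero-sum game and from every initial value, the policies of Algorithm 2 converge almost surely to $(p_1,p_2)$.

*Proof.* We first bound the level of one player, omitting the player index. Since $|\Delta|\le\max|A_{ab}|+|\ell|+\log(1/\pi(a))$,

$$
\mathbb E_k\Delta^2\le c(1+\ell^2),\qquad \mathbb E_ke^{|\Delta|}\le ce^{|\ell|}.\tag{4.1}
$$

Similarly, $\mathbb E_k\Delta^+\le c$ when $\ell\ge0$. Moreover, $\mathbb E_k[\rho\Delta]=\beta-\ell$, where $\beta:=w^\top(u-\log\pi)$ is uniformly bounded.

Let $\ell'$ be the updated level. The level is convex in $Q$ with gradient $\pi$, so Lemma 4.1 gives $\mathbb E_k[\ell'-\ell]\ge\alpha_k\delta(\beta-\ell)$. The entries of $e_a+\rho(\delta\mathbf 1-e_j)$ lie between $(\delta-1)\rho$ and $c$. Therefore $|\ell'-\ell|\le c\alpha_k|\Delta|$ and

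$$
\ell'-\ell\le\alpha_k\{(\delta-1)\rho\Delta+c\Delta^+\}.
$$

Consequently, there is a constant $B$ such that $\mathbb E_k[\ell'-\ell]$ is nonpositive for $\ell\ge B$ and nonnegative for $\ell\le-B$. For $\phi(\ell):=((|\ell|-B)^+)^2$, Taylor's inequality and (4.1) yield

$$
\mathbb E_k\phi(\ell')\le\phi(\ell)+c\alpha_k^2(1+\phi(\ell)).
$$

By Lemma 3.1, both levels are almost surely bounded.

Now define

$$
W(Q):=\sum_{i,a}\psi\Bigl(\log\frac{p_i(a)}{\pi_i(a)}\Bigr).
$$

Its derivative with respect to $Q_i$ is $(\mathbf 1-p_i/\pi_i)^\top(I-\mathbf 1\pi_i^\top)$. By Lemma 4.1 and (3.1), the mean first-order change of $W$ in one round is $-\alpha_k\sum_i(K_i+\bar K_i)$.

The part of $W$ belonging to player $i$ is a concave function plus

$$
\sum_{a,b}p_i(a)e^{Q_i(b)-Q_i(a)}=\sum_a\frac{p_i(a)}{\pi_i(a)}\le2W+2m_i ,
$$

where the inequality uses $\log t\le t/2$. Since $e^t\le1+t+t^2e^{|t|}$, the Taylor remainder for this player is at most $c\alpha_k^2\Delta_i^2e^{c\alpha_k|\Delta_i|}(1+W)$. For large $k$, this is at most $c\alpha_k^2e^{|\Delta_i|}(1+W)$. Writing $W_k:=W(Q^{(k)})$ and using (4.1), we obtain

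$$
\mathbb E_kW_{k+1}\le W_k+c\alpha_k^2\bigl(e^{|\ell_1|}+e^{|\ell_2|}\bigr)(1+W_k)-\alpha_k\sum_i(K_i+\bar K_i).
$$

By Lemma 3.1 and $\sum\alpha_k=\infty$, the sequence $W_k$ converges, and the policies approach $(p_1,p_2)$ along a subsequence. Hence $W_k\to0$, which proves the claim. ∎

## 5 Conditions for convergence of standard Q-learning

Without the correction, the levels influence the policies and must be included in the Lyapunov function. Define

$$
V(Q):=\sum_{i,a}\psi\bigl(Q_i^\star(a)-Q_i(a)\bigr),\qquad z_i:=e^{\ell_i^\star-\ell_i}.
$$

The function $V$ vanishes only at $Q^\star$ and agrees with $W$ when $z_1=z_2=1$. The next lemma shows that its derivative depends on the game only through $Q^\star$.

**Lemma 5.1.** In a zero-sum game, $S:=-\nabla V^\top f$ satisfies

$$
S=\sum_i\bigl\{(z_i-1)\log z_i+z_i(\bar K_i+K_{-i})+(z_i-1)G_{-i}\bigr\}.\tag{5.1}
$$

*Proof.* Since $e^{Q_i^\star-Q_i}=z_ip_i/\pi_i$, we have $\nabla V^\top f=\sum_i(\pi_i-z_ip_i)^\top(u_i-Q_i)$. By (3.1),

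$$
S=\sum_i\bigl\{K_i+\bar K_i+(z_i-1)\,p_i^\top(u_i-Q_i)\bigr\}.\tag{5.2}
$$

The zero-sum property gives

$$
p_i^\top(u_i-Q_i^\star)=-(\pi_{-i}-p_{-i})^\top Q_{-i}^\star=-(\pi_{-i}-p_{-i})^\top\log p_{-i}=K_{-i}+G_{-i}.
$$

In addition, $p_i^\top(Q_i^\star-Q_i)=\bar K_i+\log z_i$. Substituting both identities into (5.2) and using $\sum_iK_i=\sum_iK_{-i}$ proves (5.1). ∎

Only the last term in (5.1) can be negative. It is the product of one player's level error and the other player's entropy error. With few actions, the remaining terms dominate it everywhere.

**Theorem 5.1.** In every zero-sum game with $m_1,m_2\le8$ and from every initial value, Algorithm 1 converges almost surely to $Q^\star$.

*Proof.* We show that $S>0$ away from $Q^\star$. Set $y_i:=G_i/2$, so that $y_i\le\frac12\log8<1.04$. Lemmas A.1 and A.2 give $K_i\ge2\psi(y_i)$ and $\bar K_i\ge2\psi(-y_i)$. Hence $R_i:=\bar K_i+K_{-i}+G_{-i}$ satisfies

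$$
4+R_i\ge2B_i,\qquad B_i:=1+e^{y_{-i}}+\psi(-y_i)>0 .
$$

The elementary inequality $(z-1)\log z\ge4(\sqrt z-1)^2$ yields

$$
(z_i-1)\log z_i+z_iR_i\ge2B_iz_i-8\sqrt{z_i}+4\ge4-8/B_i .
$$

Therefore $S\ge\sum_i(4-8/B_i-2y_i)$. Using $\frac12-\frac1{1+e^y}=\frac12\tanh\frac y2$, we can write this bound as

$$
\frac S8\ge\sum_i\Bigl\{\frac12\tanh\frac{y_i}2-\frac{y_i}4+\frac{\psi(-y_i)}{(1+e^{y_{-i}})B_i}\Bigr\}.\tag{5.3}
$$

The $i$th summand is positive if $y_i<0$ and zero if $y_i=0$. Suppose that $0<y_i<1.04$. Since $\tanh t\ge t-t^3/3$ for $t\ge0$, its first two terms sum to at least $-y_i^3/48\ge-0.0217y_i^2$.

The ratio $\psi(-y)/y^2=\int_0^1(1-s)e^{-sy}\,ds$ is decreasing, and $\psi(-1.04)=0.3934\ldots$. Thus $0.36y_i^2\le\psi(-y_i)\le0.4$. Also, $1+e^{y_{-i}}\le1+\sqrt8<3.83$. The last term is therefore at least

$$
\frac{0.36\,y_i^2}{3.83\cdot4.23}>0.022\,y_i^2,
$$

and the summand is again positive.

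It follows that $S>0$ unless $G_1=G_2=0$. In that case all terms of (5.1) are nonnegative, and they vanish together only at $Q^\star$.

Because the iterates stay in a compact set,

$$
\mathbb E_kV(Q^{(k+1)})\le V(Q^{(k)})-\alpha_kS(Q^{(k)})+c\alpha_k^2 .
$$

By Lemma 3.1, $V(Q^{(k)})$ converges and $S(Q^{(k)})\to0$ along a subsequence. That subsequence tends to $Q^\star$ by compactness, so $V(Q^{(k)})\to0$. ∎

Near the equilibrium, the coupling can be computed exactly. Write $D_i$, $\Sigma_i$, and $g_i$ for $D(p_i)$, $\Sigma(p_i)$, and $g(p_i)$.

**Lemma 5.2.** For either value of $\sigma$, the Jacobian of $f$ at $Q^\star$ is

$$
J(p_1,p_2,C):=\begin{bmatrix}-D_1&C+\sigma p_1g_2^\top\\ \sigma C^\top+\sigma p_2g_1^\top&-D_2\end{bmatrix},\tag{5.4}
$$

where $C=\Sigma_1A\Sigma_2$.

*Proof.* The residuals $u_i-Q_i$ vanish at $Q^\star$, and the derivative of $\pi_i$ there is $\Sigma_i$. The diagonal blocks are therefore $-D_i$, and the off-diagonal blocks are $D_1A\Sigma_2$ and $\sigma D_2A^\top\Sigma_1$. Substitute $D_i=\Sigma_i+p_ip_i^\top$ in the latter two, and use $Ap_2=Q_1^\star$, $A^\top p_1=\sigma Q_2^\star$, and $\Sigma_iQ_i^\star=g_i$. ∎

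**Theorem 5.2.** Consider a zero-sum game with $\nu(p_1),\nu(p_2)<4$. This condition always holds when $m_1,m_2\le34$. Then $J+J^\top$ is negative definite, and Algorithm 1 satisfies

$$
\mathbb P\bigl(Q^{(k)}\to Q^\star\bigr)\ge1-c\Bigl(\|Q^{(0)}-Q^\star\|_2^2+\sum_k\alpha_k^2\Bigr),
$$

where $c$ depends only on the game.

*Proof.* The claim about 34 actions is part of Lemma A.1. For $x=(x_1,x_2)$, set $\mu_i:=p_i^\top x_i$ and $s_i:=(x_i^\top\Sigma_ix_i)^{1/2}$. The Cauchy–Schwarz inequality gives $|g_i^\top x_i|\le\sqrt{\nu(p_i)}\,s_i$. The terms containing $C$ cancel in $x^\top Jx$, so

$$
-x^\top Jx\ge\sum_i\Bigl\{\mu_{-i}^2+s_i^2-\sqrt{\nu(p_i)}\,|\mu_{-i}|\,s_i\Bigr\}.
$$

The right-hand side is positive for $x\ne0$.

Hence there are $r,\lambda>0$ such that $x^\top f(Q^\star+x)\le-\lambda\|x\|_2^2$ for $\|x\|_2\le r$. Let $Z_k$ be $\|Q^{(k)}-Q^\star\|_2^2$, stopped when it first exceeds $r^2$. Before that time,

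$$
\mathbb E_kZ_{k+1}\le(1-2\lambda\alpha_k)Z_k+c\alpha_k^2 .
$$

By Markov's inequality, stopping occurs with probability at most $(Z_0+c\sum\alpha_k^2)/r^2$. If it does not occur, Lemma 3.1 gives $Z_k\to0$. ∎

## 6 Nonconvergence of standard Q-learning

This section shows that the constant 4 cannot be increased. Call a matrix $C$ *admissible* if all its row sums and column sums are zero. The first lemma shows that the data in (5.4) can be prescribed freely.

**Lemma 6.1.** Let $p_1,p_2$ be positive probability vectors, and let $C$ be admissible. For the game

$$
A:=D_1^{-1}CD_2^{-1}+(\log p_1)\mathbf 1^\top+\sigma\mathbf 1(\log p_2)^\top,\tag{6.1}
$$

the field $f$ has a zero $Q^\star$ with policies $(p_1,p_2)$ and Jacobian $J(p_1,p_2,C)$. This zero does not depend on $C$.

*Proof.* Set $Q_1^\star:=Ap_2$ and $Q_2^\star:=\sigma A^\top p_1$. By admissibility, the first term of (6.1) contributes to neither vector. Each $Q_i^\star$ equals $\log p_i$ plus a constant vector, so $Q^\star$ is a zero of $f$. Finally, $\Sigma_1A\Sigma_2=(I-p_1\mathbf 1^\top)C(I-\mathbf 1p_2^\top)=C$. ∎

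The next lemma passes from an unstable Jacobian to the sampled algorithm. No payoff noise is needed, because the action sampling provides enough randomness.

**Lemma 6.2.** Let $m_1,m_2\ge3$, and let $p_1,p_2$ be positive with $p_1$ nonuniform. Let $C_0$ be admissible, and suppose that $J(p_1,p_2,C_0)$ has an eigenvalue with positive real part. Suppose also that $f$ has only one zero in the game (6.1) for all admissible $C$ near $C_0$. Then, for almost every such $C$ and every initial value, Algorithm 1 almost surely has neither convergent Q-vectors nor a convergent policy pair.

*Proof.* At $Q^\star$, the action pair $(a,b)$ has positive probability and produces the noise vector

$$
Y_{ab}:=\bigl((A_{ab}-Q_1^\star(a))e_a,\ (\sigma A_{ab}-Q_2^\star(b))e_b\bigr).
$$

We claim that these vectors span $\mathbb R^{m_1+m_2}$ for almost every admissible $C$. Since $\det\sum_{a,b}Y_{ab}Y_{ab}^\top$ is a polynomial in $C$, one example suffices.

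As $p_1$ is nonuniform, we may relabel the actions so that $Q_1^\star(1)\ne\sigma Q_2^\star(1)$. Choose $C$ with $A_{11}=\sigma Q_2^\star(1)$. Every other entry lies in a $2\times2$ submatrix that avoids $(1,1)$, so it can be varied admissibly while $A_{11}$ stays fixed. We may thus require $A_{ab}\notin\{Q_1^\star(a),\sigma Q_2^\star(b)\}$ for all $(a,b)\ne(1,1)$. Then $Y_{11}$ is a nonzero multiple of $(e_1,0)$. The vectors $Y_{1b}$ supply $(0,e_b)$ for $b\ne1$, the vectors $Y_{a2}$ supply every $(e_a,0)$, and $Y_{21}$ supplies $(0,e_1)$. This proves the claim.

For such $C$, the noise covariance is uniformly positive definite near $Q^\star$. The noise $\xi_k$ is bounded and centered, so for unit vectors $v$,

$$
\mathbb E_k(v^\top\xi_k)^+=\tfrac12\mathbb E_k|v^\top\xi_k|\ge c\,\mathbb E_k(v^\top\xi_k)^2
$$

is bounded away from zero there. The unstable eigenvalue persists near $C_0$, and Lemma 3.2 gives $\mathbb P(Q^{(k)}\to Q^\star)=0$.

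Finally, $\sum\alpha_k\xi_k$ converges almost surely. On such a path, suppose that the policies converge. Their limits $\bar\pi_i$ are positive because the iterates are bounded. Let $\bar u_i$ be the limiting payoff vectors. Each coordinate $q_k:=Q_i^{(k)}(a)$ obeys

$$
q_{k+1}=q_k+\alpha_k\bigl\{\bar\pi_i(a)(\bar u_i(a)-q_k)+o(1)+\xi_{k,i}(a)\bigr\},
$$

and therefore tends to $\bar u_i(a)$. The limit of $Q^{(k)}$ is then a zero of $f$, so it equals $Q^\star$. Thus the policies converge with probability zero. The same holds for the Q-vectors, since the policies are continuous functions of them. ∎

We can now construct the counterexample.

**Theorem 6.1.** For all $m_1\ge36$ and $m_2\ge3$, there is an $m_1\times m_2$ zero-sum game in which, from every initial value, Algorithm 1 almost surely has neither convergent Q-vectors nor a convergent policy pair. Moreover, for every $\varepsilon>0$, there is a zero-sum game with this property and with $\nu(p_1),\nu(p_2)<4+\varepsilon$.

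*Proof.* The matrix $J(p_1,p_2,C)$ is continuous up to the boundary of the simplices. It therefore suffices to find an unstable $J$ with $p_1$ nonuniform, allowing zero probabilities. A small perturbation then makes both vectors positive, and Lemmas 3.3, 6.1, and 6.2 apply. Padding $p_1$, $p_2$, and $C$ with zeros preserves an unstable eigenvalue, so one $36\times3$ example covers all larger sizes.

For $0<r\le1/2$ and an integer $n\ge2$, take

$$
p_1:=\Bigl(1-r,\underbrace{\tfrac rn,\ldots,\tfrac rn}_{n},0\Bigr),\qquad p_2:=(1,0,0).
$$

Then $g_2=0$ and $\nu:=\nu(p_1)=r(1-r)L^2$, where $L:=\log(n(1-r)/r)$. Define

$$
\varphi:=L\bigl(r,\underbrace{r-1,\ldots,r-1}_{n},\,n(1-r)-r\bigr),\qquad T:=\frac{\|\varphi\|_2^2}{\nu},\qquad \kappa:=\frac\nu4 .
$$

Direct substitution gives

$$
\mathbf 1^\top\varphi=p_1^\top\varphi=0,\qquad D_1\varphi=g_1,\qquad \varphi^\top D_1\varphi=\nu .
$$

Let $X\subset\mathbb R^{n+2}$ be the three-dimensional space of vectors whose $n$ middle entries are equal. Let $\varphi'\in X$ be a unit vector orthogonal to $\mathbf 1$ and $\varphi$. With $\omega:=(1,-\frac12,-\frac12)$ and $\omega':=(0,1,-1)/\sqrt2$, define the admissible matrix

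$$
C:=-\frac1{2T}\varphi\omega^\top+M\varphi'\omega'^\top .
$$

The space $X\oplus\mathbb R^3$ is invariant under $J$. Denote the restriction by $J_M$. The parameter $M$ multiplies a right-angle rotation of the plane spanned by $(\varphi',0)$ and $(0,\omega')$. Expanding the determinant in $M$ therefore gives

$$
M^{-2}\det(sI-J_M)\longrightarrow\det(sI-\bar J)\qquad(M\to\infty),
$$

where $\bar J$ is the compression of $J_0$ to the orthogonal complement of that plane. By Hurwitz's theorem, an eigenvalue of $\bar J$ with positive real part yields one of $J_M$ for large $M$.

Write a vector in that complement as $x_1=\mu\mathbf 1+\zeta\varphi$ and $x_2=(y,\eta,\eta)$. In these coordinates, $\dot x=\bar Jx$ reads

$$
(n+2)\dot\mu=-\mu,\qquad T\dot\zeta=-\zeta-\tfrac12(y-\eta),\qquad \dot y=-y-2\kappa\zeta,\qquad \dot\eta=-\kappa\zeta .
$$

The characteristic equation of the last three coordinates is

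$$
Ts^3+(T+1)s^2+(1-\kappa/2)s+\kappa/2=0 .
$$

If no root has positive real part, this polynomial factors as $T(s+a)(s^2+bs+d)$ with $a,b,d\ge0$. The inequality $(a+b)(ab+d)\ge ad$ then gives $(T+1)(1-\kappa/2)\ge T\kappa/2$. Thus $\bar J$ is unstable whenever

$$
T(\kappa-1)>1-\kappa/2.\tag{6.2}
$$

Take $n=34$ and $r=1/4$, so that player 1 has 36 actions. Then $L=\log102>4.62$, and

$$
\kappa=\frac{3L^2}{64}>1.0005,\qquad T=\frac{1+34\cdot9+101^2}{3}>3500 .
$$

Hence (6.2) holds, which proves the first claim.

For the second claim, fix $\nu_0\in(4,4+\varepsilon)$. The varentropy of $p_1$ tends to zero as $r\to0$ and equals $\frac14\log^2n$ at $r=1/2$. For large $n$, we can therefore choose $r$ with $\nu=\nu_0$. Since $T\ge n(1-r)/r\ge n$, condition (6.2) holds when $n$ is large enough. ∎

## 7 Illustration with dominant actions

The construction above keeps the number of actions small at the price of large payoffs. This section gives a larger but simpler example, which also covers common-payoff games. Let each player have 64 actions, and take

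$$
p_1=p_2=p:=\bigl(\tfrac12,\tfrac1{126},\ldots,\tfrac1{126}\bigr),\qquad C_0=0 .
$$

Up to an additive constant, the game (6.1) is

$$
A_{ab}=\bigl(\mathbf 1_{\{a=1\}}+\sigma\mathbf 1_{\{b=1\}}\bigr)\log63 .
$$

Action 1 is strictly dominant for both players. The opponent affects a player's payoff vector only along the all-ones direction.

**Proposition 7.1.** For both $\sigma=-1$ and $\sigma=1$, the Jacobian at the equilibrium of this game is unstable. For almost every small admissible $C$, Algorithm 1 almost surely fails to converge in the game (6.1).

*Proof.* Consider vectors $(x,\sigma x)$ with $x=(\zeta,\eta,\ldots,\eta)$. By (5.4), they form an invariant plane on which $J$ acts as $x\mapsto-D(p)x+p\,g(p)^\top x$. Here $g(p)^\top x=\lambda(\zeta-\eta)$ with $\lambda:=\frac14\log63>1.035$. In the coordinates $(\zeta,\eta)$, the restriction is

$$
\begin{bmatrix}(\lambda-1)/2&-\lambda/2\\ \lambda/126&-(\lambda+1)/126\end{bmatrix}.
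$$

Its trace is $(62\lambda-64)/126>0$, so $J$ is unstable.

At a zero of $f$, the policy $\pi_1$ is the Boltzmann policy of $\log p+D(p)^{-1}CD(p)^{-1}\pi_2$, and similarly for $\pi_2$. For small $C$, these equations define a contraction, so the zero is unique. Lemma 6.2 completes the proof. ∎

Thus neither the zero-sum nor the common-payoff convergence result of [4] survives the removal of the importance weights.

## 8 Conclusion

This paper showed that standard Boltzmann Q-learning need not converge in two-player zero-sum or common-payoff games. In the zero-sum case, the only obstruction is the coupling between the all-ones direction and the policies. The algorithm converges globally with at most 8 actions per player, and its equilibrium is locally stable whenever both varentropies are below 4. This threshold is sharp, and the smallest action set that permits local instability has 35 or 36 elements. With a rank-one residual weighting correction, the policies converge almost surely in zero-sum games of every size.

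## Appendix A. Auxiliary results

Both lemmas follow from [17]. Short proofs are included for completeness.

### A.1 Maximal varentropy

**Lemma A.1.** A probability vector $p$ on $m\ge2$ points satisfies $\nu(p)<2$ if $m\le8$, and $\nu(p)<4$ if $m\le34$.

*Proof.* Let $p$ maximize $\nu$. On its support, the Lagrange condition says that a monic quadratic in $\log p(a)$ is constant. Since the maximum is positive, $p$ has exactly two nonzero values. Let $r$ be the total mass carried by the smaller value, and set $t:=\log((1-r)/r)$. The ratio of the larger value to the smaller is at most $(m-1)e^t$, so

$$
\sqrt{\nu(p)}\le\frac{t+\log(m-1)}{2\cosh(t/2)} .
$$

Consequently, $\nu(p)<N$ whenever

$$
\log(m-1)<\min_t\bigl\{2\sqrt N\cosh(t/2)-t\bigr\}=2\sqrt{N+1}-2\operatorname{arsinh}(1/\sqrt N).
$$

The right-hand side is $2.147\ldots$ for $N=2$ and $3.509\ldots$ for $N=4$. The claims follow from $\log7<1.95$ and $\log33<3.5$. ∎

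### A.2 Relative entropy and entropy differences

**Lemma A.2.** Suppose that $\nu\le N$ on the simplex. Then all positive probability vectors $\pi,p$ satisfy

$$
\mathrm{KL}(\pi\|p)\ge N\psi\Bigl(\frac{h(\pi)-h(p)}N\Bigr).
$$

*Proof.* For $t>0$, let $\Lambda(t):=\log\sum_ap(a)^t$, and let $p_t$ be the probability vector proportional to $p^t$. Then $\Lambda(1)=0$, $\Lambda'(1)=-h(p)$, and $\Lambda''(t)=\nu(p_t)/t^2\le N/t^2$. Integrating twice gives

$$
\Lambda(t)\le(1-t)h(p)+N(t-1-\log t).
$$

On the other hand, $\mathrm{KL}(\pi\|p_t)\ge0$ gives $\Lambda(t)\ge(1-t)h(\pi)-t\,\mathrm{KL}(\pi\|p)$. Combining these inequalities at $t=e^{-(h(\pi)-h(p))/N}$ proves the claim. ∎
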